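# Learning rare average rewards to relative accuracy by cloning particles, under coverage and one-step regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average reward problems whose nonnegative rewards, or costs, may be exponentially rare under every policy. The learner has a simulator that can be restarted from any state it has produced. We make three assumptions: all transition laws are bounded by $C$ times one unknown distribution; the bias function belongs to a known class of dimension $D$; and its one-step variance is at most $b$ times its squared one-step mean absolute deviation. We prove that the average reward can then be estimated to relative error $\varepsilon$ with a number of simulated transitions polynomial in $C$, $D$, $b$, $1/\varepsilon$ and the number of actions. The bound involves neither the number of states, nor the rarity of the rewards, nor any mixing time or horizon. One run evaluates every policy that satisfies the assumptions, and so finds a nearly optimal policy in any class of such policies. The method is a particle system whose absorption set is rebuilt from the disagreement between two candidate value functions. Lower bounds show that neither the restarts nor any of the three assumptions can be dropped. The guarantee concerns samples, not computation time.

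**Keywords:** reinforcement learning, rare events, average reward, function approximation, particle systems, queues

## 1. Introduction

Most guarantees in reinforcement learning are additive: they promise an average reward within $\varepsilon$ of the correct one. If the quantity of interest is a blocking probability of order $10^{-9}$, such a promise is empty until $\varepsilon$ is smaller still, and by then the sample bounds are useless. What is needed is a small *relative* error at a cost that does not grow with rarity.

Mastropietro et al. (2022) isolated the difficult form of this problem, in which rewards are rare under all policies and the dynamics are unknown. They proposed to explore by copying simulated states. In their Fleming-Viot scheme, a particle that enters a prescribed absorption set $\mathcal A$ is replaced by a copy of a survivor. Their error bound is additive and of Monte-Carlo order. They left two directions open: combining the scheme with function approximation, and learning $\mathcal A$ from data.

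We show that these two directions, pursued together, lead to a relative error guarantee. Our algorithm keeps the operations of copying and absorbing particles, but uses a different estimator. It rests on two observations.

First, the extreme outcomes of each transition can be ignored. Discarding them creates an error at every step, and the usual analysis would multiply that error by a mixing time. We show that a slight convex or concave deformation of the bias function absorbs all these errors at once. It changes the average reward only by a factor $1\pm\varepsilon$.

Second, if two candidate value functions support incompatible conclusions, their difference tells the particles where to go. Absorbing the particles at which this difference fails to increase leads quickly to states that refute one of the candidates, however rare those states are under the original dynamics.

The resulting theorem applies when (i) the transition laws overlap, as in low-rank models; (ii) the bias function lies in a known class; and (iii) rarity builds up over many ordinary transitions, as in an $M/M/1/K$ queue, rather than through one very unlikely jump.

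### Related work and contribution

The closest result in reinforcement learning is that of Mhammedi, Foster and Rakhlin (2024). They use the same simulator, realisability of value functions, and coverage conditions that include ours, which comes from Xie and Jiang (2021). Their error is additive and their cost is polynomial in the horizon. Sharp tabular bounds are also additive and depend on a horizon parameter (see Zurek and Chen, 2026). Results described as horizon-free, such as Zhang et al. (2024), count episodes rather than transitions.

The closest relative error result is the perturbation bound of O'Cinneide (1993). Changing each transition probability by a small relative amount $t$ changes each stationary probability by a relative amount of order at most $|\mathcal S|t$. This gives a mixing-free estimator when every state can be sampled repeatedly and the nonzero transition probabilities are bounded below. Its cost grows with the number of states.

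Splitting methods attain small relative error when a good importance function is supplied (Dean and Dupuis, 2009). Golowich et al. (2026) analyse particle methods with a supplied approximate value function, and Foster, Mhammedi and Rohatgi (2025) learn a guide in a linear softmax model. Both pay polynomially in the horizon. Garcia et al. (2026) study parallel and restart strategies for reaching rare states without a model.

To our knowledge, Theorem 3 below is the first relative error guarantee with function approximation whose number of transitions involves neither the number of states nor a time scale of the process. Several ingredients are borrowed:

- the bounds on the gain of Odoni (1969);
- trimmed means (Lugosi and Mendelson, 2021);
- the perturbation of a solution into a strict subsolution, familiar from viscosity theory (Crandall, Ishii and Lions, 1992);
- pairwise comparison of value functions (Xie and Jiang, 2021);
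- adaptively rising levels (Cérou and Guyader, 2007);
- the use of coverage to limit the number of surprises (Xie et al., 2023).

Section 2 states the assumptions, and Section 3 gives the algorithm and the main theorem. Section 4 treats queues and Section 5 gives lower bounds. The longer proofs are in the appendices.

## 2. Problem description

Let $(\mathcal S,A,P,r)$ be a discrete-time Markov decision process with finite state and action spaces and $r\ge0$. The state space may be arbitrarily large, and $r$ may be a reward or a cost. We assume that every stationary policy has a single recurrent class. Continuous-time models are covered through a simulator of their uniformised chain.

The learner knows neither $P$ nor $r$, and is given a state $x_0$. A *call* names an action $a$ and a state $x$ that is either $x_0$ or the output of an earlier call. It returns $r(x,a)$ and a fresh sample from $P(\cdot|x,a)$.

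To treat evaluation and optimisation together, we call *rule* a stationary policy or one of the symbols $\max$ and $\min$. For a rule $\pi$ and $q\in\mathbb R^A$, let $\pi_x[q]$ denote $\sum_a\pi(a|x)q(a)$, $\max_a q(a)$ or $\min_a q(a)$, respectively. The equation
$$v^\pi+h(x)=\pi_x\big[r(x,\cdot)+Ph(x,\cdot)\big],\qquad x\in\mathcal S,\tag{1}$$
has a solution $h$, the bias function (Puterman, 2005, Chapter 8). Here $v^\pi\ge0$ is the average reward of the policy, or the largest or smallest achievable average reward.

**Coverage.** There are a known $C\ge1$ and an unknown probability $\nu$ on $\mathcal S$ such that
$$P(y|x,a)\le C\,\nu(y)\qquad\text{for all }x,a,y.\tag{2}$$
One can always take $C$ to be the rank of $P$ (Appendix C).

**Function class.** The learner knows a class $\mathcal H$ of pairs $(\pi,h)$, where $\pi$ is a rule and $h:\mathcal S\to\mathbb R$. For an integer $D\ge1$, we say that $\mathcal H$ has *dimension at most $D$* if the following holds for every $m\ge2$ and every set $X$ of at most $m$ states. The class splits into at most $m^D$ parts such that, within each part, the maps $\pi_x$, $x\in X$, are fixed and the restrictions $h|_X$ lie in a linear space of dimension at most $D$.

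A finite class has dimension at most $\max\{1,\lceil\log_2|\mathcal H|\rceil\}$. One rule together with the span of $d$ features has dimension at most $d$.

**Regularity.** Let $b\ge1$ be known. A rule $\pi$ is *regular* if (1) has a solution $h$ with $(\pi,h)\in\mathcal H$ such that, for all $(x,a)$ and $Y\sim P(\cdot|x,a)$,
$$\operatorname{Var}h(Y)\le b\,s(x,a)^2,\qquad s(x,a)\doteq\max\big\{\mathbb E|h(Y)-\mathbb Eh(Y)|,\ r(x,a)+v^\pi\big\}.\tag{3}$$

Suppose that $h(Y)$ takes each of its values with probability at least $1/b$. Then $|h(Y)-\mathbb Eh(Y)|$ is at most $b$ times its mean, so (3) holds however small $v^\pi$ is and however slowly the chain mixes.

When $v^\pi>0$, (3) also holds with $b=\max\{1,(\operatorname{sp}(h)/v^\pi)^2\}$, where $\operatorname{sp}(h)=\max h-\min h$. Thus $b$ need never exceed a polynomial in the quantities that govern additive bounds, and it can be exponentially smaller.

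## 3. Methodology

Fix $\varepsilon,\delta\in(0,1)$ and set
$$\eta=\frac\varepsilon3,\qquad k=\lceil16Cb\rceil,\qquad \frac1\beta=\Big\lceil\frac{2^{13}bk^2}{\eta^2}\Big\rceil,\qquad p=2D+2k+1,\qquad\Lambda=\log\frac{2|A|DCb}{\varepsilon\delta}.$$
Let $c_0$ be a sufficiently large absolute constant. Let $N$ be the least multiple of $1/\beta$ above $c_0p\Lambda/\beta^2$, and let $n=\lceil c_0pC\Lambda/\beta^2\rceil$.

### 3.1 Trimmed Bellman bounds

A *probe* $\omega$ at $x$ consists of $x$ and, for each action $a$, a *batch* of $N$ independent samples from $P(\cdot|x,a)$. Let $f_{(1)}\le\dots\le f_{(N)}$ be the values of a function $f$ on the batch of action $a$. Define two trimmed means:
$$M_a^-f=\frac1{(1-4\beta)N}\sum_{i=\beta N+1}^{(1-3\beta)N}f_{(i)},\qquad M_a^+f=\frac1{(1-4\beta)N}\sum_{i=3\beta N+1}^{(1-\beta)N}f_{(i)}.$$
The corresponding empirical Bellman differences are
$$L_\omega(\pi,f)=\pi_x\big[r(x,\cdot)+M^-_\cdot f\big]-f(x),\qquad U_\omega(\pi,g)=\pi_x\big[r(x,\cdot)+M^+_\cdot g\big]-g(x).$$

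For $\ell\in\mathbb R^k$, let $\Gamma_\ell(t)=\frac1k\sum_{j=1}^k(t-\ell_j)^+$ and
$$\Psi^-_\ell(t)=(1-2\eta)t+\eta\Gamma_\ell(t),\qquad \Psi^+_\ell(t)=(1+2\eta)t-\eta\Gamma_\ell(t).$$
The first map is convex with slopes in $[1-2\eta,1-\eta]$. The second is concave with slopes in $[1+\eta,1+2\eta]$. Put
$$\mathcal F_\pi^\pm=\{\Psi^\pm_\ell\circ h:\ (\pi,h)\in\mathcal H,\ \ell\in\mathbb R^k\}.$$

A probe is *accurate for $h$* if, in each of its batches, the frequency of every set $\{h>t\}$ is within $\beta$ of its probability.

**Proposition 1** *Assume (2), and let $\pi$ be regular with bias function $h$. There are $f\in\mathcal F_\pi^-$ and $g\in\mathcal F_\pi^+$ such that every probe $\omega$ that is accurate for $h$, at any state, satisfies*
$$L_\omega(\pi,f)\ge(1-\varepsilon)v^\pi,\qquad U_\omega(\pi,g)\le(1+\varepsilon)v^\pi.$$

**Proof** See Appendix A. ∎

The accuracy required of a probe is additive and does not depend on $v^\pi$, while the conclusion is multiplicative. For a collection $\mathcal D$ of probes, define
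$$L^\pi=\sup_{f\in\mathcal F_\pi^-}\min_{\omega\in\mathcal D}L_\omega(\pi,f),\qquad U^\pi=\inf_{g\in\mathcal F_\pi^+}\max_{\omega\in\mathcal D}U_\omega(\pi,g).$$
If $\pi$ is regular and all probes are accurate for its bias function, Proposition 1 gives
$$L^\pi\le U^\pi\quad\Longrightarrow\quad(1-\varepsilon)v^\pi\le L^\pi\le U^\pi\le(1+\varepsilon)v^\pi.\tag{4}$$
It remains to collect probes until $L^\pi\le U^\pi$ for every rule.

### 3.2 Estimation with an adaptively absorbed particle system

A *conflict* is a quadruple $\kappa=(\pi,f,g,u)$ with $f\in\mathcal F_\pi^-$, $g\in\mathcal F_\pi^+$ and $u\in\mathbb R$. Its *score* is $\Delta=f-g$. A probe $\omega$ *refutes* $\kappa$ unless
$$U_\omega(\pi,g)<u<L_\omega(\pi,f).$$
Thus $L^\pi\le U^\pi$ holds for all rules exactly when every conflict is refuted by some probe in $\mathcal D$.

**Proposition 2** *If a probe at $x$ does not refute $\kappa$, then one of its batches contains more than $2\beta N$ samples $y$ with $\Delta(y)>\Delta(x)$.*

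**Proof** Suppose not, and fix a batch and $i\le(1-2\beta)N$. Among the $i+2\beta N$ samples with the smallest values of $g$, at least $i$ satisfy $f\le g+\Delta(x)$. Hence $f_{(i)}\le g_{(i+2\beta N)}+\Delta(x)$. Summing gives $M_a^-f\le M_a^+g+\Delta(x)$ for every $a$. The map $\pi_x$ is monotone and commutes with adding constants. Therefore $L_\omega(\pi,f)\le U_\omega(\pi,g)$, and the probe refutes $\kappa$. ∎

**Algorithm.** Start with $\mathcal D$ consisting of one probe at $x_0$. While some conflict $\kappa$ is refuted by no probe in $\mathcal D$, run a *round* for it. A round starts at $x=x_0$ and repeats the following *step*.

1. For each action $a$, draw $n$ particles from $P(\cdot|x,a)$ and take a probe at each. We call these $n$ probes a *population*. Add all of them to $\mathcal D$.
2. If at least $\beta n/4$ probes of some population refute $\kappa$, end the round.
3. Otherwise, absorb the particles whose probe refutes $\kappa$ and those lying in
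$$\mathcal A=\{y:\Delta(y)\le\Delta(x)\}.$$
Move $x$ to a surviving particle of largest score.

When all conflicts are refuted, return $\hat v^\pi=L^\pi$ for every rule occurring in $\mathcal H$. The algorithm aborts if no particle survives, or if it would exceed $T_1T_2$ steps, where
$$T_1=\lceil2C/\beta\rceil,\qquad T_2=\lfloor16C/\beta\rfloor+1.$$

The particles carry no weights. Their only role is to find states at which the Bellman equation is informative.

### 3.3 Bound on the estimation error

**Theorem 3** *Assume (2), and let $\mathcal H$ have dimension at most $D$. The algorithm makes at most*
$$c\,|A|^2(D+Cb)^2\,C^{15}b^{18}\,\varepsilon^{-12}\,\Lambda^2$$
*calls, where $c$ is an absolute constant. With probability at least $1-\delta$, it does not abort and*
$$|\hat v^\pi-v^\pi|\le\varepsilon\,v^\pi\qquad\text{simultaneously for all regular rules }\pi.$$

The proof is in Appendix B. We have not tried to reduce the exponents. Irregular rules in $\mathcal H$ do not affect the estimates of the regular ones. In particular, estimating the optimal average reward requires (3) and membership in $\mathcal H$ only for the optimal bias function.

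**Remark 4** *Exact realisability is not needed. Proposition 1 and Theorem 3 remain valid if, in the definition of a regular rule, $h$ only satisfies*
$$v^\pi+h(x)=\pi_x\big[r(x,\cdot)+Ph(x,\cdot)+e(x,\cdot)\big],\qquad |e(x,a)|\le\frac{\varepsilon\,s(x,a)}{2000\,Cb}.$$
*Appendix A proves this version.*

### 3.4 Learning a policy

**Corollary 5** *In the setting of Theorem 3, let $\Pi$ be a finite set of regular policies. With probability at least $1-\delta$, a maximiser of $\hat v^\pi$ over $\Pi$ has average reward at least $\frac{1-\varepsilon}{1+\varepsilon}\max_\Pi v^\pi$, and a minimiser has average cost at most $\frac{1+\varepsilon}{1-\varepsilon}\min_\Pi v^\pi$.*

This is immediate from the theorem. The class $\Pi$ enters the cost only through $D$. The next statement covers low-rank models, even when the features must be learnt.

**Corollary 6** *Suppose that $P(y|x,a)=\phi(x,a)\cdot\mu(y)$ and $r(x,a)=\phi(x,a)\cdot w$, with $\mu$ and $w$ unknown. Suppose that $\phi$ is an unknown member of a known finite set $\Phi$ of maps into $\mathbb R^d$. With a number of calls polynomial in $d$, $|A|$, $b$, $\log|\Phi|$, $1/\varepsilon$ and $\log(1/\delta)$, the following holds with probability at least $1-\delta$.*

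*(i) If the optimal bias function satisfies (3), the optimal average reward is estimated to relative error $\varepsilon$.*

*(ii) Suppose that (3) holds for all greedy policies $x\mapsto\arg\max_a\phi'(x,a)\cdot\theta$, with $\phi'\in\Phi$, $\theta\in\mathbb R^d$ and ties broken in a fixed order. Then a policy within a factor $\frac{1+\varepsilon}{1-\varepsilon}$ of the global optimum is found.*

Both statements hold for maximisation and for minimisation. They are proved in Appendix C.

## 4. Application to queuing systems

Consider first admission control in the uniformised $M/M/1/K$ queue with load $\rho<1$ and arbitrary nonnegative rejection costs. Every nonzero transition probability is at least $\rho/(1+\rho)$. Let $\mathcal H$ pair all deterministic policies with all functions of the queue length. Every such policy is then regular, with $C=D=K+1$ and $b=1+1/\rho$. For fixed $\rho$, blocking costs of order $\rho^K$ are therefore learnt at a cost polynomial in $K$.

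That conclusion also follows from O'Cinneide's bound, because each state can be sampled many times. Theorem 3 continues to apply when no state is ever seen twice.

Let a controlled network have a set $\mathcal Z$ of configurations, recording for instance queue lengths, the traffic regime and the health of the servers. Assume that every policy has a single recurrent class and that costs depend on the configuration and the action.

The simulator does not report the configuration. It returns a raw snapshot $x$, such as a block of monitoring data, drawn from an unknown law that depends only on the current configuration. The configuration equals $\varphi^*(x)$, where $\varphi^*$ is an unknown member of a known finite set $\Phi$ of classifiers.

**Corollary 7** *Suppose that the nonzero transition probabilities between configurations are at least $\alpha$. Let $\Pi$ be a finite, possibly empty, set of deterministic policies on snapshots. Suppose that, given any configuration, each policy in $\Pi$ chooses each action with probability zero or at least $\alpha$.*

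*Then, with probability at least $1-\delta$, the minimal average cost and the costs of all policies in $\Pi$ can be estimated to relative error $\varepsilon$. The number of calls is polynomial in $|\mathcal Z|$, $|A|$, $1/\alpha$, $\log|\Phi|$, $\log(1+|\Pi|)$, $1/\varepsilon$ and $\log(1/\delta)$.*

The proof is in Appendix C. No drift or mixing condition is imposed, so the network may be metastable.

## 5. Lower bounds

In parts (a) to (d) below, an algorithm *succeeds* if it attains relative error $1/2$ with probability at least $3/4$ on every instance of the family. These families have a single action.

**Proposition 8** *For every integer $K\ge3$, there are families of instances with the following properties.*

*(a) Restarts are needed. Here $C=K+1$, $D=1$ and $b=3$. An algorithm that can only continue its trajectory or return to $x_0$ needs at least $2^{K-2}$ calls to succeed.*

*(b) Regularity is needed. Here $C=D=1$ and $b=2^K$, and success needs at least $b/2$ calls.*

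*(c) Coverage is needed. Here $b=1$, $D=K$ and $C=2^{K+1}$, and success needs at least $C/4$ calls.*

*(d) The function class is needed. Here $b=1$, $C=2K+1$ and $\mathcal H$ is unrestricted, and success needs at least $2^{K-1}$ calls.*

*(e) Regularity of the optimal bias function alone does not suffice to learn a policy. Here the rule $\min$ is regular with $C=D=b=1$. Finding, with probability at least $3/4$, a stationary policy within a factor 2 of the minimal cost needs at least $2^{K-1}$ calls.*

The constructions are in Appendix D. Part (e) explains why Corollary 5 assumes more than is needed to estimate the optimal value.

## 6. Conclusions and future work

Under coverage, realisability and one-step regularity, copying simulated states removes both the rarity of the rewards and the time scale of the process from the sample complexity bound. The absorption set need not be supplied in advance, because the disagreement between candidate value functions provides one.

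Three limitations remain. The polynomial in Theorem 3 is far from the lower bounds. Finding an unrefuted conflict is a nonconvex search over $\mathcal H$, for which we give no efficient procedure. Finally, in a fully observed network with few successors per state, $C$ is comparable to the number of states. Proposition 8(c) shows that treating such networks in high dimension will require a further structural assumption.

## Appendix A. Proof of Proposition 1

The first lemma shows that one convex function with $k$ kinks gains from Jensen's inequality at every transition, whatever the scale of that transition.

**Lemma 9** *Assume (2) and let $h:\mathcal S\to\mathbb R$. There is $\ell\in\mathbb R^k$ with the following property. For any $(x,a)$, write $W=h(Y)$ with $Y\sim P(\cdot|x,a)$, $m=\mathbb EW$ and $\sigma=\mathbb E|W-m|$. If $\operatorname{Var}W\le b\sigma^2$, then*
$$\mathbb E\Gamma_\ell(W)-\Gamma_\ell(m)\ge\frac\sigma{8k}.$$

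**Proof** Let $t_0=\min h$ and $t_k=\max h$. For $0<j<k$, let $t_j=\min\{t:\nu(h\le t)\ge j/k\}$. Then $\nu(t_{j-1}<h<t_j)\le1/k$ for $1\le j\le k$. Take $\ell_j=(t_{j-1}+t_j)/2$.

Given $(x,a)$, choose $j$ with $t_{j-1}\le m\le t_j$, and let $I=(t_{j-1},t_j)$. By (2), $\mathbb P(W\in I)\le C/k\le1/(16b)$. The Cauchy-Schwarz inequality gives $\mathbb E[|W-m|;W\in I]\le\sigma/4$. Since $\mathbb E(W-m)^+=\mathbb E(m-W)^+=\sigma/2$, it follows that
$$\mathbb E[W-m;\,W\ge t_j]\ge\frac\sigma4,\qquad\mathbb E[m-W;\,W\le t_{j-1}]\ge\frac\sigma4.$$

Suppose that $m\le\ell_j$. On $\{W\ge t_j\}$ we have $W-\ell_j\ge(W-t_{j-1})/2\ge(W-m)/2$. Hence
$$\mathbb E(W-\ell_j)^+-(m-\ell_j)^+\ge\sigma/8.$$
If $m>\ell_j$, the left side equals $\mathbb E(\ell_j-W)^+$, and the symmetric argument gives the same bound. The other $k-1$ terms of $\Gamma_\ell$ contribute nonnegatively by Jensen's inequality. ∎

**Lemma 10** *If, in the batch of action $a$, every set $\{f>t\}$ has frequency within $\beta$ of its probability, then*
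$$|M_a^\pm f-\mathbb Ef(Y)|\le\sqrt{8\beta\operatorname{Var}f(Y)}.$$

**Proof** Let $q$ and $\hat q$ be the true and empirical quantile functions of $f(Y)$. The hypothesis gives $q(u-\beta)\le\hat q(u)\le q(u+\beta)$ for $\beta<u<1-\beta$.

Now $M_a^-f$ is the average of $\hat q$ over $(\beta,1-3\beta)$, so it is at least the average of $q$ over $(0,1-4\beta)$. Likewise, $M_a^+f$ is at most the average of $q$ over $(4\beta,1)$. Also $M_a^-f\le M_a^+f$.

Let $\xi$ be uniform on $(0,1)$ and let $J$ be either of the last two intervals. Since $\beta\le1/8$,
$$\big|\mathbb E[q(\xi)\mid\xi\in J]-\mathbb Eq(\xi)\big|=\frac{|\operatorname{Cov}(q(\xi),\mathbf 1_{\xi\in J})|}{1-4\beta}\le\sqrt{\frac{4\beta}{1-4\beta}\operatorname{Var}f(Y)}\le\sqrt{8\beta\operatorname{Var}f(Y)}.\qquad∎$$

We now prove Proposition 1, allowing the error term $e$ of Remark 4. Since $k\le17Cb$, it satisfies $|e|\le\eta s/(32k)$.

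Take $\ell$ from Lemma 9. Write $\Psi^\pm=\Psi^\pm_\ell$ and $v=v^\pi$, and set $f=\Psi^-\circ h$ and $g=\Psi^+\circ h$. Fix a probe at $x$ that is accurate for $h$, and fix an action $a$. We use the notation $W,m,\sigma$ of Lemma 9 and omit the argument $(x,a)$.

The maps $\Psi^\pm$ are strictly increasing, so Lemma 10 applies to $f$ and $g$. They are also 2-Lipschitz. By (3), trimming therefore changes each of $\mathbb Ef(Y)$ and $\mathbb Eg(Y)$ by at most
$$2\sqrt{8\beta b}\;s\le\frac{\eta s}{16k}.$$
Moreover, $|\Psi^\pm(m+e)-\Psi^\pm(m)|\le\eta s/(16k)$. With $G=\mathbb E\Gamma_\ell(W)-\Gamma_\ell(m)\ge0$, we obtain
$$M_a^-f\ge\Psi^-(m+e)-\eta\Big(\frac s{8k}-G\Big),\qquad M_a^+g\le\Psi^+(m+e)+\eta\Big(\frac s{8k}-G\Big).$$
If $s=\sigma$, the term in parentheses is nonpositive by (3) and Lemma 9. Otherwise $s=r+v$, and that term is at most $r+v$. In both cases,
$$M_a^-f\ge\Psi^-(m+e)-\eta(r+v),\qquad M_a^+g\le\Psi^+(m+e)+\eta(r+v).\tag{5}$$

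Let $Q(a)=m+e+r-v$, so that $\pi_x[Q]=h(x)$. Because $r,v\ge0$, the bounds on the slopes give
$$\Psi^-(Q(a))\le\Psi^-(m+e)+(1-\eta)r-(1-2\eta)v,$$
$$\Psi^+(Q(a))\ge\Psi^+(m+e)+(1+\eta)r-(1+2\eta)v.$$
Combining these with (5), the terms in $r$ cancel and
$$r+M_a^-f\ge\Psi^-(Q(a))+(1-3\eta)v,\qquad r+M_a^+g\le\Psi^+(Q(a))+(1+3\eta)v.\tag{6}$$

Finally, $\pi_x[\Psi^-\circ Q]\ge\Psi^-(\pi_x[Q])=f(x)$ and $\pi_x[\Psi^+\circ Q]\le g(x)$. For a policy this is Jensen's inequality, and for $\max$ and $\min$ it holds with equality. Applying $\pi_x$ to (6) and using $3\eta=\varepsilon$ completes the proof. ∎

## Appendix B. Proof of Theorem 3

### B.1 Uniform accuracy of the samples

Let $\mathcal B$ be the family of all sets of states of the form $\{h>u\}$ with $(\pi,h)\in\mathcal H$, or $\{f-g>u\}$ with $(\pi,f,g,u)$ a conflict. Let $R_\kappa$ be the set of probes that refute $\kappa$, and let $\mathcal R$ be the family of all $R_\kappa$. For a family of sets, let $G(m)$ be the largest number of distinct traces it has on at most $m$ points.

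**Lemma 11** *For an absolute constant $c_1$ and all $m\ge2$,*
$$\log G_{\mathcal B}(m)\le c_1p\log(2km),\qquad\log G_{\mathcal R}(m)\le c_1p\log(2km|A|N).$$

**Proof** We use the standard fact that $j$ affine functions on $\mathbb R^p$ have at most $\sum_{i\le p}2^i\binom ji\le(2j+1)^p$ sign patterns in $\{-,0,+\}^j$.

A list of $m$ probes involves at most $m'=m(1+|A|N)$ states. A conflict is specified by two members $(\pi,h_1)$ and $(\pi,h_2)$ of $\mathcal H$, two vectors $\ell,\ell'\in\mathbb R^k$, and $u$. Fix the parts of $\mathcal H$ containing these two members, which can be done in at most $(m')^{2D}$ ways. On the states involved, the conflict is then described by a vector in $\mathbb R^p$. The numbers $h_1(y)$, $h_2(y)$, $\ell_j$ and $\ell'_j$ are linear functions of that vector.

Next fix the signs of the at most $(2m'+2k)^2$ pairwise differences of these functions. This determines the order within each batch and the active pieces of $\Psi^\pm$. All values $f(y)$ and $g(y)$, and all trimmed means, are now linear. Whether a given probe refutes the conflict is decided by the signs of at most $2|A|$ affine functions. Therefore
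$$G_{\mathcal R}(m)\le(m')^{2D}\big(2(2m'+2k)^2+1\big)^p\,(4|A|m+1)^p.$$
The same count with $m'=m$, applied to each of the two types of set, bounds $G_{\mathcal B}(m)$. ∎

We use two classical bounds for an i.i.d. sample of size $m$.

- If $m\ge2/t^2$, the probability that some set of the family has frequency more than $t$ away from its probability is at most $4G(2m)e^{-mt^2/8}$ (Vapnik and Chervonenkis, 1971).
- If $m\ge8/t$, the probability that some set of probability greater than $t$ contains no sample point is at most $2G(2m)2^{-mt/2}$ (Blumer et al., 1989).

For $z=(x,a)$, let $\mathbb Q_z$ be the law of a probe taken at a state drawn from $P(\cdot|z)$. Define $\mathbb Q_\nu$ in the same way from $\nu$. By (2), $\mathbb Q_z\le C\,\mathbb Q_\nu$.

Put $\gamma=\beta/(16T_2)$, and let $E$ be the event that the following hold throughout the run.

- **(E1)** In every batch, each set of $\mathcal B$ has frequency within $\beta$ of its probability.
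- **(E2)** In every population, each set of $\mathcal R$ has frequency within $\beta/8$ of its probability. The same holds for each set of $\mathcal B$, applied to the positions of the particles.
- **(E3)** If $R\in\mathcal R$ contains no probe of a population drawn from $z$, then $\mathbb Q_z(R)\le\gamma$.

Each batch and each population is i.i.d. conditionally on what was drawn before it. There are at most $T_1T_2|A|$ populations and $|A|(1+T_1T_2|A|n)$ batches. The logarithms of these counts, and of the relevant values of $G$, are $O(p(\Lambda+\log c_0))$.

Since $1/\gamma=O(C/\beta^2)$, each of $N\beta^2$, $n\beta^2$ and $n\gamma$ is at least a fixed positive multiple of $c_0p\Lambda$. For large enough $c_0$, a union bound gives $\mathbb P(E)\ge1-\delta$. The rest of the argument is deterministic on $E$.

### B.2 Each round has at most $T_1$ steps

Consider a round for $\kappa$, with score $\Delta$. The current state $x$ always has a stored probe that does not refute $\kappa$. At $x_0$ this follows from the choice of $\kappa$, and afterwards from the survival rule. By Proposition 2 and (E1), some action $a$ satisfies
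$$P(\Delta>\Delta(x)\mid x,a)>\beta.$$

Suppose that the round does not end at this step. By (E2), a fraction greater than $7\beta/8$ of the particles of action $a$ have score above $\Delta(x)$. A fraction less than $\beta/4$ have a refuting probe. Hence some particle survives.

Let $x'$ be the chosen survivor. Every particle with score above $\Delta(x')$ has a refuting probe. By (E2), $P(\Delta>\Delta(x')\mid x,a)<3\beta/8$. Using (2),
$$C\,\nu\big(\Delta(x)<\Delta\le\Delta(x')\big)\ge P\big(\Delta(x)<\Delta\le\Delta(x')\mid x,a\big)>\beta/2.$$
The score increases at each move, so these sets are disjoint for different moves of the round. There are therefore fewer than $2C/\beta$ moves, and at most $T_1$ steps.

### B.3 There are fewer than $T_2$ rounds

Suppose that $T_2$ rounds are started. By B.2 they all finish within the allowed $T_1T_2$ steps. Let $R_i$ be the set of probes refuting the conflict of round $i$. Let $z_i$ be a state-action pair whose population ended that round. By (E2), $\mathbb Q_{z_i}(R_i)\ge\beta/8$.

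For $j>i$, the conflict of round $j$ was refuted by no stored probe when it was chosen. In particular, $R_j$ contains no probe of the population that ended round $i$. By (E3), $\mathbb Q_{z_i}(R_j)\le\gamma$.

The sets $R_i'=R_i\setminus\bigcup_{i<j\le T_2}R_j$ are disjoint, and
$$C\,\mathbb Q_\nu(R_i')\ge\mathbb Q_{z_i}(R_i')\ge\beta/8-T_2\gamma=\beta/16.$$
Summing over $i$ gives $T_2\le16C/\beta$, which contradicts the definition of $T_2$.

### B.4 Conclusion

On $E$, the algorithm stops without aborting and with every conflict refuted. Thus $L^\pi\le U^\pi$ for all rules. By (E1), every probe is accurate for every function occurring in $\mathcal H$. Implication (4) now gives the error bound for all regular rules.

The number of calls is always at most
$$|A|N+T_1T_2|A|n(1+|A|N)=O\big(|A|^2p^2C^3\beta^{-6}\Lambda^2\big).$$
Substituting $p=O(D+Cb)$ and $1/\beta=O(C^2b^3\varepsilon^{-2})$ gives the stated bound. ∎

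## Appendix C. Proofs of Corollaries 6 and 7

**Corollary 6.** Among the vectors $P(\cdot|x,a)$, choose a basis $P_1,\dots,P_{d'}$ of their span that has maximal volume. Here $d'\le d$. This is a barycentric spanner (Awerbuch and Kleinberg, 2008): by Cramer's rule, every $P(\cdot|x,a)$ is a combination of the $P_i$ with coefficients in $[-1,1]$. Hence $P(\cdot|x,a)\le\sum_iP_i$, and (2) holds with $C=d$.

Let $\mathcal H$ consist of the pairs $(\pi,\ x\mapsto\pi_x[\phi''(x,\cdot)\cdot\theta'])$, where $\pi$ is $\max$, $\min$ or a greedy policy, $\phi''\in\Phi$ and $\theta'\in\mathbb R^d$.

If $h$ solves (1), then $r+Ph=\phi\cdot\theta'$ with $\theta'=w+\sum_yh(y)\mu(y)$. So $h+v^\pi$, which also solves (1), has the required form. Condition (3) is unchanged by adding a constant to $h$.

On $m$ states, fix the type of the rule, the two feature maps, and the outcomes of all comparisons between actions under $\theta$ and under $\theta'$. This gives at most $3|\Phi|^2(2m|A|^2+1)^{2d}$ parts. In each part the rule is fixed and the function is linear in $\theta'$. Hence $D=O(\log|\Phi|+d\log(2|A|))$.

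Theorem 3 gives (i). A policy attaining the maximum or minimum in (1) is optimal, and one such policy is greedy, with $\theta=\pm\theta'$. Corollary 5 then gives (ii). ∎

**Corollary 7.** Let $\nu$ be the average of the snapshot laws of the configurations. Then (2) holds with $C=|\mathcal Z|$.

For any rule, $r(x,a)+Ph(x,a)$ depends only on $(\varphi^*(x),a)$. By (1), the bias function of $\min$ is a function of $\varphi^*(x)$, and that of $\pi\in\Pi$ is a function of $(\varphi^*(x),\pi(x))$.

Let $\mathcal H$ contain all functions of these forms, with $\varphi^*$ replaced by any member of $\Phi$. It is a union of $|\Phi|(1+|\Pi|)$ linear spaces of dimension at most $|\mathcal Z||A|$, each attached to one rule. We may therefore take
$$D=|\mathcal Z||A|+\big\lceil\log_2\big(|\Phi|(1+|\Pi|)\big)\big\rceil.$$
After one transition, each of the true bias functions takes each of its values with probability at least $\alpha^2$. Hence (3) holds with $b=\alpha^{-2}$, and Theorem 3 applies. ∎

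## Appendix D. Proof of Proposition 8

In (a) to (d), the reward is zero outside a target set and equals an unknown $\lambda\in\{1,4\}$ on it. The dynamics do not depend on $\lambda$, and the two bias functions are proportional.

No answer has relative error at most $1/2$ for both values of $\lambda$. The two runs can be coupled to agree until the simulator returns a target state. A successful algorithm must therefore reach the target with probability at least $1/2$. Let $t$ be its number of calls.

**(a)** Take the uniformised $M/M/1/K$ queue with $\rho=1/2$, $x_0=0$ and target $\{K\}$. The nonzero transition probabilities are at least $1/3$. By the gambler's ruin formula, an excursion from 0 reaches $K$ with probability at most $2^{1-K}$. At most $t$ excursions are started, so $t\,2^{1-K}\ge1/2$.

**(b)** Take $\mathcal S=\{0,1\}$, $x_0=0$ and target $\{1\}$. From either state, the next state is 1 with probability $2^{-K}$. Then $h=r$ and $v=\lambda2^{-K}$, so $C=1$ and (3) holds with $b=2^K$. The target is reached with probability at most $t\,2^{-K}$.

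**(c)** Take a binary tree of depth $K$, started at the root. The chain moves to a uniformly chosen child, and from a leaf back to the root. The target is one unknown leaf.

Each transition has one outcome or two equally likely outcomes, so $b=1$. The bias functions lie on $2^K$ lines, so $D=K$. There are fewer than $2^{K+1}$ states, which gives the value of $C$. Each call returns at most one leaf. A uniformly chosen target is therefore reached with probability at most $t\,2^{-K}$.

**(d)** Take a root $x_0$ followed by $K$ levels of $2M$ states each, with $M$ arbitrary. The root is marked, and so is an unknown half of each level. A marked state moves to a uniform state of the next level. An unmarked state moves to a uniform unmarked state of the next level. The last level returns to the root, and its marked half is the target.

The bias function depends only on the level and the mark, so $b=1$. Also $\sum_y\max_xP(y|x)\le2K+1$, which gives (2).

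Choose the marked halves independently and uniformly. Generate each transition by drawing first the mark and then a uniform state with that mark. For fixed $t$, the probability of drawing some non-root state twice tends to zero as $M\to\infty$. Outside that event, the run can be coupled with one in which every call returns a fresh uniform label, independent of the marks.

In this second run, replace all reported rewards by zero. This does not change the probability of reaching the target. The calls are now independent of the marks, and each returned state of the last level is marked with probability $2^{-K}$. The target is therefore reached with probability at most $t\,2^{-K}+o(1)$.

**(e)** Use the dynamics of (b) with two actions. Every state-action pair costs $4^{-K}$, except that one unknown action in state 1 costs an additional unit. Then $v^{\min}=4^{-K}$ and $h=0$, so $\min$ is regular with $C=D=b=1$.

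A policy that takes the expensive action with probability at least $1/2$ has average cost at least $2^{-K-1}>2\cdot4^{-K}$. Hence no stationary policy is acceptable for both instances. By the same coupling as above, state 1 must be reached with probability at least $1/2$, which requires $t\ge2^{K-1}$. ∎
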